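\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bayes optimality and finite sample error of the spherical approximation classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The spherical approximation (SPA) classifier fits a sphere to the $K$ nearest neighbors in each class and reports the class whose sphere is closest. For data with Gaussian noise of size $\sigma$ around two $p$-dimensional manifolds in $\RR^D$, Li and Dunson bound its limiting error by a quantity that is informative once the classes are about $\sigma D^{1/2}$ apart. In the same model, we show that the limiting error is exactly the Bayes risk if $K\to\infty$ and $K/n\to0$. We then obtain a sharp bound in which $p+1$ takes the place of $D$. Under additional geometric conditions, a training sample of size polynomial in $D$ suffices at separation $\sigma(pD\log n)^{1/4}$, and the dependence on $D$ and $n$ is optimal for nearest neighborhood rules. We also find the limiting error for fixed $K$, whose small noise exponent changes at $D=2p$.

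\section{Introduction}

A natural way to classify data lying near curved, intersecting sets is to approximate each set locally and choose the nearest approximation. \cite{vincent} did this with affine subspaces. \cite{loma} call the general strategy local manifold approximation (LOMA), and their SPA classifier implements it with the spherical principal components analysis (SPCA) of \cite{spherelets}. This article determines how often SPA makes a mistake.

Suppose the features in class $l$ are points of a compact manifold $M_l$ plus $N(0,\sigma^2I_D)$ noise, and let $\rho$ be the law of the noiseless points. Write $B_\delta(M)=\{x:d(x,M)<\delta\}$ and $t=\delta/(2\sigma)$. The main result of \cite{loma}, Theorem 2 in the arXiv version to which we refer throughout, states that the SPA prediction $\widehat y_n$ satisfies
\begin{equation}\label{old}
\lim_{n\to\infty}\PP(y\ne\widehat y_n)\le\rho\big(B_\delta(M_1)\cap B_\delta(M_2)\big)+(t^2/D)^{D/2}e^{(D-t^2)/2}.
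\end{equation}
The bound is restated in later applied work \citep{eeg}, and we know of no sharper guarantee for SPA. Its last term is the Chernoff bound for $\PP(\chi^2_D\ge t^2)$, which is valid for $t^2\ge D$. Thus (\ref{old}) requires $\delta\ge2\sigma D^{1/2}$, however small the intrinsic dimension. It also says nothing about finite $n$ or the choice of $K$.

The argument given for (\ref{old}) takes the distance from $x$ to the sphere of class $l$ to converge to $d(x,M_l)$. When $\sigma>0$ and $K/n\to0$, this distance in fact tends to zero for both classes, so a different argument is needed. Our starting point is that the neighbors then fill a small ball around $x$, and the fitted sphere is nearly concentric with that ball. Its radius estimates the class density, and SPA imitates the Bayes rule. In high dimensions a second mechanism is at work: the noise in the training data keeps the sphere of the wrong class away from the test point.

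Several ingredients are classical. Estimating densities from neighborhood radii goes back to \cite{fix} and \cite{loftsgaarden}. For the usual nearest neighbor vote, limits for fixed $K$ go back to \cite{cover}, and Bayes consistency is due to \cite{stone}. Our Gaussian tail estimate follows the partition and chaining method of \cite{talagrand}. The fourth root of the dimension is known to govern nearest neighbor search under Gaussian noise \citep{abdullah,kannan}. These results do not cover SPA, whose sphere depends nonlinearly on the neighbors and can pass close to $x$ when all of them are far away.

Section 2 recalls the classifier and states the theorems, Section 3 works through three examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Error of the spherical approximation classifier}

Let $M_1,M_2\subset\RR^D$ be compact $C^1$ submanifolds of dimension $p$, where $1\le p<D$. They may intersect, be disconnected or have boundary. The training data $(x_i,y_i)_{i=1}^n$ and the test pair $(x,y)$ are independent and identically distributed, with
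$$y\in\{1,2\},\qquad x=z+\epsilon,\qquad z\in M_y,\qquad \epsilon\sim N(0,\sigma^2I_D)\ \text{independent of }(z,y).$$
We assume that $\sigma>0$, that both labels have positive probability, and that the law $\rho$ of $z$ has support $M_1\cup M_2$. Put $\nu_l=\PP(z\in\cdot\,,\,y=l)$, and let $f_l$ be the density of $\nu_l*N(0,\sigma^2I_D)$. The Bayes risk, which is the smallest error of any classifier, is $R^*=\int\min(f_1,f_2)$.

Given $K\ge p+2$ points $u_1,\dots,u_K$ with mean $\bar u$, SPCA collects the leading $p+1$ orthonormal eigenvectors of their covariance in a matrix $V$. It computes
\begin{equation}\label{spca}
w_i=V^\top(u_i-\bar u),\quad
\gamma=\frac12\Big(\sum_iw_iw_i^\top\Big)^{-1}\sum_i\|w_i\|^2w_i,\quad
r=\frac1K\sum_i\|w_i-\gamma\|,
\end{equation}
and returns the sphere $S=\{\bar u+Vw:\|w-\gamma\|=r\}$, which is well defined for Lebesgue almost every configuration. This is Algorithm 1 of \cite{loma}, written in coordinates on the affine principal subspace, where the matrix is invertible. The sign of the center, misprinted there, is that of the least squares solution in \cite{spherelets}.

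SPA applies SPCA to the $K$ nearest neighbors of $x$ in class $l$ to get a sphere $S_l$. Its prediction $\widehat y_n$ is the label that minimizes $\widehat d_l=d(x,S_l)$. The prediction is arbitrary if there is a tie or a class has fewer than $K$ points. We first identify the left side of (\ref{old}).

\begin{theorem}\label{bayes}
There is a constant $C$, depending on the distribution of $(x,y)$ and on $p$, such that for all $n$ and all $K\ge p+2$,
$$0\le\PP(y\ne\widehat y_n)-R^*\le C\big\{K^{-1/2}+(K/n)^{1/D}\big\}.$$
In particular, $\PP(y\ne\widehat y_n)\to R^*$ if $K\to\infty$ and $K/n\to0$.
\end{theorem}

No classifier has a smaller limit. The theorem holds at every noise level and needs no condition on curvature, on the way the manifolds intersect, or on the regularity of $\rho$.

For a geometric bound, we need one constant to describe the manifolds. Let $\Lambda\ge1$ be such that, for $l=1,2$ and $0<r\le R$,
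\begin{equation}\label{cover}
\begin{gathered}
\text{every subset of $M_l$ of diameter at most $R$ is a union of}\\
\text{at most $(\Lambda R/r)^p$ sets of diameter at most $r$.}
\end{gathered}
\end{equation}
Such a constant always exists. A volume argument gives $\Lambda=5$ for $\RR^p$, and hence $\Lambda=5\ell m^{1/p}$ for a union of $m$ images of subsets of $\RR^p$ under bi-Lipschitz maps of distortion $\ell$. Every compact $C^1$ manifold is such a union. Stereographic projection of two hemispheres gives $\Lambda=20$ for any round sphere. Rescaling the manifolds or placing them in a larger Euclidean space leaves $\Lambda$ unchanged. Write $Q_k(t)=\PP(\chi_k^2\ge t^2)$.

\begin{theorem}\label{intrinsic}
Let $K\to\infty$ and $K/n\to0$. There is an absolute constant $C$ such that for every $\delta>0$, with $t=\delta/(2\sigma)$,
$$\lim_{n\to\infty}\PP(y\ne\widehat y_n)\le\frac12\rho\big(B_\delta(M_1)\cap B_\delta(M_2)\big)+\min\big\{Q_D(t),\,(C\Lambda^2)^pQ_{p+1}(t)\big\}.$$
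The factor $1/2$ cannot be reduced. If $D\ge2p+2$, then for every $\delta$ and $\sigma$ there is a model with $\Lambda=20$ in which the first term is zero and the limit is at least $c_pQ_{p+1}(t)$, where $c_p>0$ depends only on $p$.
\end{theorem}

Theorem \ref{intrinsic} implies (\ref{old}) for these $K$ and all $t^2\ge D$, and it halves the overlap term. The main gain is that the noise term is small once $\delta$ is a large multiple of $\sigma\{p(1+\log\Lambda)\}^{1/2}$, whatever the value of $D$. The lower bound shows that both the exponent and the power of $t$ in $Q_{p+1}(t)\sim \mathrm{const}\cdot t^{p-1}e^{-t^2/2}$ are the right ones.

The rate in Theorem \ref{bayes} is slow when $D$ is large, so we turn to small samples. Let $N_l$ be the medial axis of $M_l$, the set of points that have more than one nearest point in $M_l$. Let $B(a,r)$ denote a closed ball.

\begin{theorem}\label{finite}
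There are absolute constants $C_0$ and $C$ with the following property. Let $\lambda\ge\log n$, $p+2\le K\le D/(C_0\lambda)$ and $b=\sigma(D/K)^{1/2}$. Assume that
\begin{equation}\label{mass}
n\,\nu_l\big(B(z',b)\big)\ge8(K+\lambda)\qquad\text{for all }z'\in M_l,\ l=1,2.
\end{equation}
If $\delta\ge C_0\sigma\{(pD/K)^{1/2}+(K\lambda)^{1/2}\}$, then
\begin{equation}\label{finitebound}
\PP(y\ne\widehat y_n)\le\rho\big(B_\delta(M_1)\cap B_\delta(M_2)\big)+\PP\big(d(z,N_{3-y})<\delta\big)+Ce^{-\lambda}.
\end{equation}
\end{theorem}

When $D$ exceeds a large multiple of $p\log n$, we may take $\lambda=\log n$ and $K=\lceil(pD/\log n)^{1/2}\rceil$. Then (\ref{finitebound}) holds with remainder $C/n$ and with $\delta$ of order
$$\sigma(pD\log n)^{1/4}.$$
For polynomial $n$ and fixed $p$, this is far below the separation that (\ref{old}) requires with infinitely many data. If the class densities on the manifolds are bounded below and $b\le1$, condition (\ref{mass}) asks for $n$ of order $(K+\lambda)b^{-p}$, so the exponent is the intrinsic dimension. The medial axis term vanishes, for example, when both manifolds have reach at least $\tau$ and their Hausdorff distance is at most $\tau-\delta$.

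The next theorem shows that no other local approximation can improve on this separation.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\log n\le cD$, $K\le n^{1/3}$ and $0<\delta\le c\sigma(D\log n)^{1/4}$. Take any classifier that is a function of $x$ and of its $K$ nearest neighbors in each class. There is a model in which (\ref{mass}) holds with $\lambda=\log n$, the first two terms on the right of (\ref{finitebound}) are zero, and the classifier has error at least $0.49$.
\end{theorem}

For fixed $p$ and $D^2\le n\le e^{c_pD}$, with $D$ large and $c_p$ small, Theorems \ref{finite} and \ref{lower} therefore match up to a constant factor. In this range, SPA attains the smallest separation possible for a rule based on at most $n^{1/3}$ neighbors per class.

Finally, we consider a fixed $K$. Let $W$ be the distance from the origin to the SPCA sphere of the $K$ points nearest the origin in a Poisson process of unit intensity on $\RR^D$. Let $W'$ be an independent copy, and put $G(s)=\PP\{(W'/W)^D<s\}$.

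\begin{theorem}\label{fixed}
For fixed $K\ge p+2$,
$$\lim_{n\to\infty}\PP(y\ne\widehat y_n)=R^{(K)}:=\int\big\{f_1G(f_2/f_1)+f_2G(f_1/f_2)\big\},$$
and $R^{(K)}>R^*$ unless $f_1=f_2$. If the manifolds are at distance $\delta>0$ from each other, then
$$\lim_{\sigma\to0}\sigma^2\log R^{(K)}=-\frac{\theta(1-\theta)}2\,\delta^2,\qquad\theta=\max\Big(\frac12,\frac pD\Big).$$
\end{theorem}

Hence, when $K/n\to0$ and $f_1\ne f_2$, SPA is Bayes consistent if and only if $K\to\infty$. With $K$ fixed, the exponent $\delta^2/(8\sigma^2)$ in (\ref{old}) is correct exactly when $D\ge2p$. For $D<2p$ and small $\sigma$ the bound (\ref{old}) fails, so some condition on $K$ is necessary.

\section{Examples}

\subsection*{Orthogonal spheres}
Let $M_1$ and $M_2$ be $p$-spheres of radius $\delta/\sqrt2$, centered at the origin and lying in orthogonal subspaces. Give each class probability $1/2$ and the uniform distribution. Every point of $M_1$ is at distance $\delta$ from every point of $M_2$. For $K\to\infty$ and $K/n\to0$, the proof of Theorem \ref{intrinsic} shows that the limiting error lies between two multiples of $Q_{p+1}(t)$ that depend only on $p$. As $t\to\infty$, the bound (\ref{old}) exceeds this by a factor of order $t^{D-p+1}$.

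\subsection*{Concentric spheres}
Take spheres of radii $1$ and $1+\delta$ about the origin of $\RR^3$, so that $p=2$. For any fixed $K$, the limiting error is $\exp\{-(1+o(1))\delta^2/(9\sigma^2)\}$ as $\sigma\to0$. For $K\to\infty$ and $K/n\to0$, it is at most $\exp\{-(1+o(1))\delta^2/(8\sigma^2)\}$. Letting the neighborhoods grow thus gives an exponential gain.

\subsection*{Growing ambient dimension}
Fix two manifolds with $\nu_l(B(z',r))\ge cr^p$ for all $z'\in M_l$ and $r\le1$. Place them in $\RR^D$, and let $D\to\infty$ with $\sigma=D^{-\alpha}$, where $1/4<\alpha<1/2$. The length of the noise diverges, and the first term of (\ref{old}) equals one for every admissible $\delta$ once $D$ is large. Take $n=\lceil D^A\rceil$ with $A>1/2+p(\alpha-1/4)$, and $K=\lceil(pD/\log n)^{1/2}\rceil$. Then (\ref{mass}) holds for large $D$, and Theorem \ref{finite} applies with $\delta\to0$. It gives
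$$\limsup_{D\to\infty}\PP(y\ne\widehat y_n)\le\rho(M_1\cap M_2)+\PP\big(z\in\overline{N_{3-y}}\big).$$
If $\alpha<1/4+1/(2p)$, this is possible with fewer training points than features.

\section{Discussion}

The theorems suggest a choice of $K$ in each of two regimes. For fixed $D$ and large $n$, it should grow slowly with $n$. For large $D$ and polynomial $n$, it should be near $(pD/\log n)^{1/2}$. It would be useful to have one bound connecting the two regimes, since the attainable separation drops from $\sigma(D\log n)^{1/4}$ in the second to a multiple of $\sigma$ in the first.

Three other questions remain. We do not claim that the rate in Theorem \ref{bayes} is sharp. We have not determined whether the medial axis term in Theorem \ref{finite} is necessary. Lastly, Theorem \ref{lower} concerns only rules that choose neighbors by raw Euclidean distance. Spectral preprocessing can tolerate more noise in nearest neighbor search \citep{kannan}, and it may do the same for SPA.

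\section*{Appendix}

Throughout, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\omega_D$ is the volume of the unit ball. Constants may change from line to line. We use the following published results.
\begin{itemize}
\item[(F1)] If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\EE e^{s(F-\EE F)}\le e^{s^2L^2/2}$. If a centered separable process has sub-Gaussian increments for a metric with covering numbers $\mathcal N(\eta)$, its expected supremum is at most $C\int_0^\infty\{\log\mathcal N(\eta)\}^{1/2}d\eta$. These are Gaussian concentration and Dudley's bound; see \cite{blm}.
\item[(F2)] For $m\ge k$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt m$, with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{ds}.
\item[(F3)] Let $M$ be closed, $a\in M$ and $v\in\RR^D$. Let $T$ be the supremum of those $s$ for which $a$ is the unique nearest point of $M$ to $a+sv$. If $0<T<\infty$, then $a+Tv$ lies in the closure of the medial axis of $M$ \citep[Theorem 4.8(6)]{federer}.
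\end{itemize}

By (\ref{spca}), SPCA commutes with translations and dilations, and $S$ lies in the affine hull of the $u_i$. We also need a deterministic inequality.

\begin{lemma}\label{det}
For every $a\in\RR^D$,
$$d(a,S)^2\le\|a-\bar u\|^2+\frac1K\sum_i\|w_i\|^2\le\max_i\|a-u_i\|^2.$$
\end{lemma}

\begin{proof}
With $v=V^\top(a-\bar u)$, we have $d(a,S)^2=\|a-\bar u\|^2-\|v\|^2+(\|v-\gamma\|-r)^2$. The triangle inequality, Jensen's inequality and $\sum_iw_i=0$ give
$$(\|v-\gamma\|-r)^2\le\frac1K\sum_i\|v-w_i\|^2=\|v\|^2+\frac1K\sum_i\|w_i\|^2.$$
This proves the first inequality. The second holds because $\|w_i\|\le\|u_i-\bar u\|$, so the middle expression is at most $K^{-1}\sum_i\|a-u_i\|^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{bayes}}

Let $\mu_0$ be the uniform distribution on the unit ball. Put $\kappa=\int\|V^\top u\|\,d\mu_0(u)\in(0,1)$, which is the same for every $D\times(p+1)$ matrix $V$ with orthonormal columns. Let $\mathcal G$ consist of the monomials of degree at most three and the functions $u\mapsto\|V^\top u\|$ for all such $V$.

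\begin{lemma}\label{stable}
Let $u_1,\dots,u_K$ lie in the unit ball and have SPCA sphere $S$. Put $\Delta=\sup_{g\in\mathcal G}|K^{-1}\sum_ig(u_i)-\int g\,d\mu_0|$. Then $|d(0,S)-\kappa|\le C\Delta$, where $C$ depends only on $D$ and $p$.
\end{lemma}

\begin{proof}
Lemma \ref{det} gives $d(0,S)\le1$, so we may assume that $\Delta$ is small. The mean and third central moments of the $u_i$ are $O(\Delta)$, and their covariance is $I_D/(D+2)+O(\Delta)$. Therefore $\gamma=O(\Delta)$, whichever $V$ the algorithm selects, and
$$r=\frac1K\sum_i\|V^\top u_i\|+O(\Delta)=\kappa+O(\Delta).$$
Every point of $S$ is at distance $r$ from the center $\bar u+V\gamma$, whose norm is $O(\Delta)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Since $z$ is bounded and $\nabla\log f_l(x)=\{\EE(z\mid x,y=l)-x\}/\sigma^2$,
\begin{equation}\label{logf}
\|\nabla\log f_l(x)\|\le C(1+\|x\|),\qquad
\Big|\log f_l(x)+\frac{\|x\|^2}{2\sigma^2}\Big|\le C(1+\|x\|).
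\end{equation}
Fix $x$ and define
$$h_l=\Big\{\frac K{n\omega_Df_l(x)}\Big\}^{1/D},\qquad
\beta_l=(1+\|x\|)h_l,\qquad
\zeta_l=\min\Big(1,\Big|\frac{\widehat d_l}{\kappa h_l}-1\Big|\Big),$$
with $\zeta_l=1$ if $\widehat d_l$ is undefined. We claim that, uniformly in $x$,
\begin{equation}\label{zeta}
\EE\zeta_l\le C(\beta_l+K^{-1/2}).
\end{equation}
We may assume that $\beta_l$ is small. By (\ref{logf}), $f_l=f_l(x)\{1+O(\beta_l)\}$ on $B(x,2h_l)$. For $s\le2$, the number of training points of class $l$ in $B(x,sh_l)$ is thus binomial with mean $Ks^D\{1+O(\beta_l)\}$. Let $T$ be the distance from $x$ to its $(K+1)$th nearest neighbor in class $l$, with $T=\infty$ if there is none. Chebyshev's inequality for the counts at $s=1\pm u$ gives
$$\PP(|T/h_l-1|>u)\le\frac C{Ku^2}\qquad\text{for }C\beta_l\le u<1.$$
Integrating over $u$ shows that $\EE\min(1,|T/h_l-1|)\le C(\beta_l+K^{-1/2})$.

Given $T<\infty$, the $K$ nearest neighbors, taken in random order, are independent with density proportional to $f_l$ on $B(x,T)$. Rescale this ball to the unit ball. If $T\le2h_l$, their common law is within $C\beta_l$ of $\mu_0$ in total variation. Apart from finitely many monomials, $\mathcal G$ is a bounded family that is Lipschitz in a parameter ranging over a compact subset of $\RR^{D(p+1)}$. Hoeffding's inequality and (F1) therefore give $\EE(\Delta\mid T)\le C(\beta_l+K^{-1/2})$ on $\{T\le2h_l\}$. By Lemma \ref{stable},
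$$\zeta_l\le\min(1,|T/h_l-1|)+C\Delta\,1\{T\le2h_l\},$$
which proves (\ref{zeta}).

Suppose that $f_1(x)>f_2(x)$ and SPA predicts $2$. If $\zeta_1,\zeta_2<1$, then $h_2(1-\zeta_2)\le h_1(1+\zeta_1)$, and so
$$(f_2/f_1)^{1/D}=h_1/h_2\ge1-\zeta_1-\zeta_2.$$
The last inequality is trivial if some $\zeta_l=1$. Since $1-s^D\le D(1-s)$ on $[0,1]$, we get $f_1-f_2\le Df_1(\zeta_1+\zeta_2)$. The same holds with the labels exchanged. The excess risk is the integral of $|f_1-f_2|$ times the probability that SPA disagrees with the Bayes rule at $x$. By (\ref{zeta}), it is at most
$$CK^{-1/2}+C(K/n)^{1/D}\int(f_1+f_2)(f_1^{-1/D}+f_2^{-1/D})(1+\|x\|)\,dx.$$
The integral is finite by (\ref{logf}), because $D\ge2$.
\end{proof}

\subsection*{Proof of Theorem \ref{intrinsic}}

By Theorem \ref{bayes} it is enough to bound $R^*$. After rescaling, we may take $\sigma=1$ and $\delta=2t$. Constants denoted by $C$ are absolute in this subsection.

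\begin{lemma}\label{gauss}
If $A$ is a compact subset of $M_1$ or $M_2$ and $z$ is a fixed point with $d(z,A)\ge2t$, then
$$\PP\{d(z+\epsilon,A)\le\|\epsilon\|\}\le\min\{Q_D(t),(C\Lambda^2)^pQ_{p+1}(t)\}.$$
\end{lemma}

\begin{proof}
Put $u(z')=(z'-z)/\|z'-z\|$. The event says that $\langle\epsilon,u(z')\rangle\ge\|z'-z\|/2$ for some $z'\in A$. This implies $\|\epsilon\|\ge t$, which gives the first bound. The second is trivial for $t<\sqrt p$, since then $Q_{p+1}(t)\ge\bar\Phi(\sqrt p)\ge C^{-p}$. Assume that $t\ge\sqrt p$.

For $j\ge0$, let $t_j=2^jt$, $\theta_j=\sqrt p/t_j\le1$ and $A_j=\{z'\in A:2t_j\le\|z'-z\|<4t_j\}$. The map $u$ is $(2t_j)^{-1}$-Lipschitz on $A_j$. By (\ref{cover}), $A_j$ is a union of at most $(4\Lambda/\theta_j)^p$ sets of diameter at most $2t_j\theta_j$. Let $U$ be the image of one of them. It has diameter at most $\theta_j$, and for $\eta\le\theta_j$ it is a union of at most $(\Lambda\theta_j/\eta)^p$ sets of diameter at most $\eta$.

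Fix $u_0\in U$, and put $g=\langle\epsilon,u_0\rangle$ and $Z=\sup_{u\in U}\langle\epsilon-gu_0,u\rangle$. Then $Z$ is nonnegative, independent of $g$, and $\theta_j$-Lipschitz in $\epsilon$. By (F1), $\EE Z\le C\theta_j\{p(1+\log\Lambda)\}^{1/2}$, and
$$\EE e^{4t_jZ}\le\exp\{Cp(1+\log\Lambda)^{1/2}+8p\}\le(C\Lambda)^p.$$
Every $u\in U$ has $1/2\le\langle u,u_0\rangle\le1$, so $\langle\epsilon,u\rangle\ge t_j$ implies $g\ge t_j-2Z$. The normal hazard rate is at most $2t_j$ on $(-\infty,t_j]$, because $t_j\ge1$. Hence
$$\PP\Big(\sup_{u\in U}\langle\epsilon,u\rangle\ge t_j\Big)\le\EE\bar\Phi(t_j-2Z)\le\bar\Phi(t_j)\,\EE e^{4t_jZ}\le(C\Lambda)^p\bar\Phi(t_j).$$
Now sum over the sets $U$ and over $j$. Since $\bar\Phi(t_j)\le\bar\Phi(t)e^{-(4^j-1)p/2}$ and $\sum_j\{2^je^{-(4^j-1)/2}\}^p\le2$, the total is at most $2(C\Lambda^2)^p(t/\sqrt p)^p\bar\Phi(t)$. Finally, the form of the chi density and the bound $\EE|g|^p\le p^{p/2}$ give
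$$Q_{p+1}(t)=\frac{2\,\EE(g^p1\{g\ge t\})}{\EE|g|^p}\ge2(t/\sqrt p)^p\,\bar\Phi(t).\qedhere$$
\end{proof}

\begin{proof}[Proof of the theorem]
Let $O_l=M_l\cap B_\delta(M_{3-l})$. Then $\nu_1(O_1)+\nu_2(O_2)=\rho(B_\delta(M_1)\cap B_\delta(M_2))$, and we may assume that $\nu_1(O_1)$ is the smaller summand. The compact sets $M_1\setminus O_1$ and $M_2$ are at least $\delta$ apart. Classify $x$ by the nearer of these two sets, always predicting $2$ if the first is empty. Unless $y=1$ and $z\in O_1$, the point $z$ belongs to the set of its own class. An error then requires the other set to be within $\|\epsilon\|$ of $x$. Lemma \ref{gauss} gives the stated bound for this rule, and hence for $R^*$.

If $\nu_1=\nu_2$, then $R^*=1/2$. Letting $\delta\to\infty$ shows that the factor $1/2$ cannot be reduced.

For the last assertion, take the orthogonal spheres of Section 3, whose radius is $r=\sqrt2\,t$. The overlap term is zero. Let $x'$ and $x''$ be the projections of $x$ on the two $(p+1)$-dimensional subspaces. Then $f_1/f_2=\psi(\|x'\|)/\psi(\|x''\|)$ for a strictly increasing function $\psi$. Thus
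$$R^*=\PP\{(r+g)^2+\|g'\|^2<s^2\},$$
where $g\sim N(0,1)$, $g'\sim N(0,I_p)$ and $s\sim\chi_{p+1}$ are independent. For $r\le2$, this is bounded below by a constant depending on $p$. For $r\ge2$, the inequality holds whenever
$$r/2+1\le s\le r/2+2,\qquad\|g'\|\le1,\qquad s-2/r\le r+g\le s-1/r,$$
since then $(r+g)^2+1\le s^2-2/r+1/r^2$. On this region $s^2+g^2=r^2/2+O(1)$. Its probability is therefore at least $c_pr^{p-1}e^{-r^2/4}$, which is at least a multiple of $Q_{p+1}(t)$ depending only on $p$.
\end{proof}

\subsection*{Proof of Theorem \ref{finite}}

\begin{proof}
Here $C$ denotes absolute constants that do not depend on $C_0$. Put $s=\sigma(K\lambda)^{1/2}$, so that $bs=\sigma^2(D\lambda)^{1/2}$ and $\delta\ge C_0(\sqrt p\,b+s)$. Condition on $(z,y)$. By symmetry, it suffices to bound the error by $Ce^{-\lambda}$ when $y=1$, $d:=d(z,M_2)\ge\delta$ and $d(z,N_2)\ge\delta$. Let $z_0$ be the nearest point of $M_2$ to $z$. Put $e=(z_0-z)/d$ and $a_i=z_i-z$.

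\emph{Step 1: nearly closest points lie in a thin slab.}
The open ball of radius $\delta$ about $z$ misses $N_2$. By (F3), $z_0$ is still a nearest point of $M_2$ to $z_0-(d+\delta)e$. For $z'\in M_2$ and $\xi=\langle z'-z_0,e\rangle$, this says that $\|z'-z_0\|^2+2(d+\delta)\xi\ge0$. Hence
$$\|z'-z\|^2-d^2=\|z'-z_0\|^2+2d\xi\ge\max(-2\delta\xi,\,2d\xi)\ge2\delta|\xi|,$$
or equivalently
\begin{equation}\label{slab}
|\langle z'-z,e\rangle-d|\le\frac{\|z'-z\|^2-d^2}{2\delta}\qquad(z'\in M_2).
\end{equation}

\emph{Step 2: a good event.}
For $I\subset\{1,\dots,n\}$ with $|I|=K$, let $E_I$ be the matrix with columns $\epsilon_i$, $i\in I$. Let $\Pi_I$ be the orthogonal projection on the span of $\{x_i-z:i\in I\}$. If $C_0$ is large, the following hold together with probability at least $1-Ce^{-\lambda}$.
\begin{itemize}
\item[(a)] At least $K$ points $z_i$ of class 1 lie in $B(z,b)$, and at least $K$ of class 2 lie in $B(z_0,b)$.
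\item[(b)] For all $i$, $|\langle\epsilon_i,e\rangle|\le b$ and $\big|\|x_i-x\|^2-2\sigma^2D-\|a_i\|^2\big|\le b\|a_i\|+Cbs$.
\item[(c)] For all $I$ and $\alpha\in\RR^I$, $\|E_I\|\le2\sigma\sqrt D$ and $\|\sum_{i\in I}\alpha_i(x_i-z)\|\ge\sigma\sqrt D\,\|\alpha\|/2$.
\item[(d)] For all $I$, $\|\Pi_I\epsilon\|\le3s$.
\end{itemize}
Statement (a) follows from (\ref{mass}) and the binomial Chernoff bound. For the others, condition also on all $(z_i,y_i)$.

For (b), expand $\|x_i-x\|^2=\|a_i\|^2+2\langle a_i,\epsilon_i-\epsilon\rangle+\|\epsilon_i-\epsilon\|^2$. Since $b^2/\sigma^2\ge C_0\lambda$ and $\lambda\le D$, normal and chi-squared tail bounds give failure probability $Ce^{-2\lambda}$ for each $i$. There are $n\le e^\lambda$ indices.

For (c), apply (F2) with $u=2(K\lambda)^{1/2}$ to $E_I$, and also to its projection on a $(D-K)$-dimensional subspace orthogonal to all $a_i$, $i\in I$. This projection sends $\sum_i\alpha_i(x_i-z)$ and $E_I\alpha$ to the same vector. For (d), note that $\Pi_I$ has rank at most $K$ and is independent of $\epsilon$, and use the tail bound for $\chi_K$. In both cases the failure probability is at most $Ce^{-2K\lambda}$ for each $I$, and there are at most $e^{K\lambda}$ sets $I$. In particular, (c) and (d) hold for the neighbor sets $I_1$ and $I_2$, although these depend on the noise. We work on this event from now on.

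\emph{Step 3: $S_1$ is close to $z$.}
Each $x_i$ with $i\in I_1$ is at least as close to $x$ as one of the $K$ class 1 points in (a). By (b), $\|a_i\|^2-b\|a_i\|\le2b^2+Cbs$, so $\|a_i\|\le C(b+s)$. Let $\bar x$ and $V$ be the mean and principal directions of these neighbors. Centering reduces a sum of squares, so Lemma \ref{det} and (c) give
\begin{align*}
d(z,S_1)&\le\|\bar x-z\|+\Big\{\frac1K\sum_{i\in I_1}\|V^\top(x_i-z)\|^2\Big\}^{1/2}\\
&\le2\max_{i\in I_1}\|a_i\|+\frac{1+\sqrt{p+1}}{\sqrt K}\,\|E_{I_1}\|\le C(\sqrt p\,b+s).
\end{align*}

\emph{Step 4: $S_2$ is far from $z$.}
Recall that $b,s\le\delta\le d$. For $i\in I_2$, comparison with the class 2 points in (a) gives
$$\|a_i\|^2-b\|a_i\|\le(d+b)^2+b(d+b)+Cbs\le d^2+Cbd.$$
Thus $\|a_i\|\le Cd$, and then $\|a_i\|^2-d^2\le Cbd$. By (\ref{slab}) and (b),
$$|\langle x_i-z,e\rangle-d|\le Cbd/\delta\qquad(i\in I_2).$$
Every point of $S_2$ has the form $z+v$, where $v=\sum_{i\in I_2}\alpha_i(x_i-z)$ and $\sum_i\alpha_i=1$. By (c), $\sum_i|\alpha_i|\le\sqrt K\|\alpha\|\le2\|v\|/b$. It follows that
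$$d\le\langle v,e\rangle+\frac{Cbd}\delta\sum_i|\alpha_i|\le\frac{Cd}\delta\,\|v\|,$$
so $d(z,S_2)\ge\delta/C$.

\emph{Step 5: from $z$ to $x$.}
For large $C_0$, Steps 3 and 4 give $d(z,S_2)>d(z,S_1)+6s$. If $z+v\in S_l$, then $v$ is in the range of $\Pi_{I_l}$. Since $\|x-z-v\|^2=\|\epsilon\|^2-2\langle v,\epsilon\rangle+\|v\|^2$, statement (d) yields
$$(\|v\|-3s)^2\le\|x-z-v\|^2-\|\epsilon\|^2+9s^2\le(\|v\|+3s)^2.$$
Therefore
$$\widehat d_2^{\,2}-\widehat d_1^{\,2}\ge\{d(z,S_2)-3s\}^2-\{d(z,S_1)+3s\}^2>0,$$
and SPA predicts the correct label.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

\begin{proof}
We average over a hypercube of labelings, in the manner of Assouad's lemma. Let $m=\lceil\sqrt n\rceil$, so $m\le2^D$ if $c$ is small. By a volume argument, there are points $c_1,\dots,c_m\in B(0,20\delta)$ at mutual distances at least $10\delta$. Let $S_0$ be the $p$-sphere of radius $\min(b,\delta)/2$ about the origin in the span of the coordinate vectors $e_1,\dots,e_{p+1}$. Put $S_j^\pm=c_j\pm\delta e_1+S_0$, and let $\rho$ be the equal mixture of the uniform distributions on these $2m$ spheres. For $\eta\in\{+,-\}^m$, define
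$$M_1=\bigcup_jS_j^{\eta_j},\qquad M_2=\bigcup_jS_j^{-\eta_j}.$$

Each sphere has diameter at most $b$, and $n/(2m)\ge8(K+\log n)$ for large $n$, so (\ref{mass}) holds. The manifolds are at least $\delta$ apart. Suppose that $z\in S_j^\pm$ and $\|w-z\|<\delta$. Then $w$ is within $3\delta$ of $S_j^\mp$ and at least $6\delta$ from all other pairs. Its nearest point on $S_j^\mp$ is unique, because its first coordinate differs from that of the center of $S_j^\mp$. Hence $d(z,N_{3-y})\ge\delta$, and the first two terms of (\ref{finitebound}) vanish.

Choose $\eta$ uniformly, independently of the $z_i$, of $z$ and of the noise. Let $J$ be the index of the pair containing $z$. Put $a_i=z_i-z$, so that $\|a_i\|\le43\delta$. The following hold with probability tending to one as $n\to\infty$, uniformly in the other parameters:
\begin{itemize}
\item $\|\epsilon\|\ge\sigma\sqrt D/2$, and $|\langle a_i,\epsilon\rangle|\le2\sigma\|a_i\|(\log n)^{1/2}$ for all $i$;
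\item at most $2\sqrt n$ of the $z_i$ lie in pair $J$, and at least $n/3$ of each class lie outside it.
\end{itemize}
Condition on $\eta$, $z$, $\epsilon$ and the $z_i$, and assume these properties. The hypotheses on $\delta$ and $n$ give
\begin{equation}\label{shift}
\big|\|z_i-x\|-\|\epsilon\|\big|\le\frac{\|a_i\|^2+2|\langle a_i,\epsilon\rangle|}{\|\epsilon\|}\le Cc\,\sigma(\log n)^{1/2},
\end{equation}
with $C$ absolute. Let $g$ be a standard Gaussian vector. The distances $\|x_i-x\|$ are conditionally independent, and are distributed as the norms of $\sigma g+\|z_i-x\|e_1$. Choose $R$, as a function of $\|\epsilon\|$, so that $\sigma g+\|\epsilon\|e_1$ has norm at most $R$ with probability $n^{-0.6}$.

By the Neyman--Pearson lemma, $\Phi^{-1}\{\PP(g+v\in A)\}$ is a $1$-Lipschitz function of $v$ for any ball $A$. Also $\Phi^{-1}(n^{-\alpha})\sim-(2\alpha\log n)^{1/2}$. For small $c$ and large $n$, (\ref{shift}) thus shows that each $x_i$ falls in $B(x,R)$ with conditional probability between $n^{-0.65}$ and $n^{-0.55}$.

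Let $\mathcal E$ be the event that $B(x,R)$ contains no training point from pair $J$ and at least $K$ training points of each class. The conditional expected number from pair $J$ is at most $2n^{-0.05}$. For each class it is at least $n^{0.35}/3$, which exceeds $2K$ for large $n$. The inequalities of Markov and Chebyshev give $\PP(\mathcal E)\to1$.

Reversing $\eta_J$ preserves $\mathcal E$. On $\mathcal E$, it leaves $x$ and both neighbor sets unchanged, and hence the prediction, but it changes $y$. The error averaged over $\eta$ is therefore at least $\PP(\mathcal E)/2$. For large $n_0$, some $\eta$ has error at least $0.49$.
\end{proof}

\subsection*{Proof of Theorem \ref{fixed}}

In this subsection, constants and the relation $\asymp$ depend only on $K$, $p$ and $D$. Taken in random order, the $K$ Poisson points nearest the origin have density
$$q(u_1,\dots,u_K)=\frac1{K!}\exp\big(-\omega_D\max_i\|u_i\|^D\big).$$

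\begin{lemma}\label{small}
The law of $W$ has no atoms, and $G(s)\asymp s^{1-p/D}$ for $0<s\le1$.
\end{lemma}

\begin{proof}
We first show that $\PP(W\le s)\asymp s^{D-p}$ for $s\le1$. Make the linear change of variables $u_i=\bar u+v_i$, with $\sum_iv_i=0$. By translation equivariance, $W=d(-\bar u,S(v))$, where $S(v)$ is the SPCA sphere of the $v_i$. Moreover,
$$q\le\exp\big(-c\|\bar u\|^D-c\max_i\|v_i\|^D\big).$$
Every round $p$-sphere satisfies (\ref{cover}) with $\Lambda=20$. Its $s$-neighborhood therefore meets any unit cube in volume at most $Cs^{D-p}$. Integrating over $\bar u$ one cube at a time, and then over $v$, gives the upper bound.

For the lower bound, choose $A$ so large that the following set of $v$ has positive measure: all $\|v_i\|\le A$, the sphere $S(v)$ lies in $B(0,A)$, and its radius is at least $1/A$. For such $v$, the $s$-neighborhood of $S(v)$ has volume at least $cs^{D-p}$, and $q$ is bounded below when $-\bar u$ belongs to it.

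In particular, $W>0$ almost surely. Under $q$, the scale $\max_i\|u_i\|$ has a density and is independent of the normalized configuration. As $W$ is proportional to this scale, it has no atoms. By Lemma \ref{det}, $W\le\max_i\|u_i\|$, so all its moments are finite. Conditioning on $W$ now gives
$$G(s)=\PP(W'<s^{1/D}W)\asymp\EE\min(1,s^{1/D}W)^{D-p}\asymp s^{1-p/D}.\qedhere$$
\end{proof}

\begin{proof}[Proof of the theorem]
Fix $x$ and put $h_l=\{nf_l(x)\}^{-1/D}$. Write the neighbors in class $l$, in random order, as $x+h_lu_{li}$, and let $r_l=h_l\max_i\|u_{li}\|$. On the event that both classes have at least $K$ points, the $u_{li}$ have joint density
$$\frac{n!}{(K!)^2(n-2K)!}\prod_{l,i}h_l^Df_l(x+h_lu_{li})\ \Big\{1-\sum_l\int_{B(x,r_l)}f_l\Big\}^{n-2K}.$$
This converges pointwise to the product of two copies of $q$. By Scheff\'e's lemma, $(\widehat d_1/h_1,\widehat d_2/h_2)$ converges in total variation to $(W,W')$. Ties have probability zero in the limit, so $\PP(\widehat y_n=2\mid x)\to G\{f_2(x)/f_1(x)\}$, and similarly for the other label. Dominated convergence gives the formula for $R^{(K)}$.

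Write $f_+=\max(f_1,f_2)$, $f_-=\min(f_1,f_2)$ and $\alpha=p/D$. Since $G(s)+G(1/s)=1$, Lemma \ref{small} gives
$$R^{(K)}=R^*+\int(f_+-f_-)\,G(f_-/f_+)\asymp\int f_+^{\alpha}f_-^{1-\alpha}.$$
The equality shows that $R^{(K)}>R^*$ unless $f_1=f_2$.

Now let the manifolds be at distance $\delta>0$, so that $\nu_l$ has support $M_l$. For $\eta>0$, compactness gives $m_\eta:=\min_l\inf_{z'\in M_l}\nu_l(B(z',\eta))>0$. With $d_l=d(x,M_l)$,
$$m_\eta\,e^{-(d_l+\eta)^2/(2\sigma^2)}\le(2\pi\sigma^2)^{D/2}f_l(x)\le e^{-d_l^2/(2\sigma^2)}.$$
The integrand $f_+^\alpha f_-^{1-\alpha}$ is increasing in each of $f_1$ and $f_2$. Laplace's principle, followed by $\eta\to0$, gives
$$\lim_{\sigma\to0}\big(-2\sigma^2\log R^{(K)}\big)=\min_x\big\{\alpha\min(d_1,d_2)^2+(1-\alpha)\max(d_1,d_2)^2\big\}.$$
We always have $d_1+d_2\ge\delta$, and every pair $(d_1,d_2)$ with sum $\delta$ occurs along a shortest segment between the manifolds. The right side is therefore the minimum of $\alpha u^2+(1-\alpha)(\delta-u)^2$ over $0\le u\le\delta/2$. This equals $\delta^2/4$ if $\alpha\le1/2$, and $\alpha(1-\alpha)\delta^2$ otherwise.
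\end{proof}

\end{document}
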